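# Lateral String Stability for Vehicle Platoons: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Darbha and Zhou classified two steering strategies for vehicle platoons by whether they reduce the $\mathcal L_2$ norm of path-tracking errors from each vehicle to the next. This paper gives a short proof of their classification. The setting is theirs: identical linear bicycle models at constant speed, zero initial states, stabilizing proportional–derivative feedback, and an arbitrary square-integrable leader error. Feedback–feedforward control with onboard sensing cannot guarantee attenuation of either the error vector or the lateral error. Learn-from-predecessor control cannot guarantee attenuation of the error vector, but suitable gains make it attenuate the lateral error, and these gains must include derivative learning. We give such gains in closed form for every vehicle and speed. The positive result needs one correction: the attenuation factor must be allowed to depend on the signal, because no gains in this controller class give a single factor below one. Apart from one standard frequency-domain lemma, which we prove, the argument uses only $2\times2$ algebra and Plancherel's theorem.

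## 1. Introduction

String stability asks whether errors grow or decay as they pass along a platoon. For longitudinal spacing, the question goes back to Chu (1974) and Swaroop and Hedrick (1996). Its lateral counterpart arises when a follower steers using information about the vehicle ahead, and has been studied by Hassanain et al. (2020), Liu et al. (2020), and Somisetty and Darbha (2024).

Li, Darbha and Zhou (2026a), abbreviated LDZ below, compared the errors of successive vehicles at the same point of the desired path. They considered a feedback–feedforward (FF) strategy based on onboard sensing and a learn-from-predecessor (LFP) strategy based on vehicle-to-vehicle (V2V) communication. Their main result is that, among two strategies and two error measures, only LFP with the lateral error can be string stable. A shorter version (Li et al., 2026b) outlines the same proofs. These leave room for improvement:

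- The impossibility results use three separate tools: a singular-value perturbation inequality, a final-value computation on a circular arc, and Bode's sensitivity integral. The last requires an assumption on the zeros of the propagation map.
- The positive result is established by a numerical test for one vehicle at one speed.
- That test shows that the gain is below one at each frequency. It is then taken to show that the $\mathcal H_\infty$ norm is below one, which is false.

Several ingredients of our proof have close precedents. The model, the controllers, the propagation equation and its rank-one structure come from LDZ. Kumar et al. (2026) use the fact that a follower reproduces a constant offset, and both they and Li et al. (2026c) show that errors accumulate under predecessor tracking. Li et al. (2026c) also obtain explicit contractive gains by feedback linearization, with a learning law that has an additional second-derivative term. Our design uses the same decoupling idea within the original controller class. Finally, LFP is a form of iterative learning control (Arimoto et al., 1984), and the high-frequency obstruction behind our correction is classical in the related theory of repetitive control (Hara et al., 1988).

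In the linear, homogeneous, constant-speed setting of LDZ, the contributions are:

1. Short proofs of the three impossibility results. One signal is passed on unchanged, and under FF a slowly varying lateral offset is doubled.
2. Closed-form LFP gains, for every vehicle and speed, whose propagation map is $s/(s+\lambda)$.
3. A sign check showing that derivative learning is necessary, with no assumption on zeros.
4. A proof that no attenuation factor below one works for all signals. This remains true for nontrivial errors generated by path curvature alone, apart from one exceptional two-vehicle case.

Section 2 recalls the model, and Section 3 defines stability. Section 4 states and proves the classification. Section 5 gives two examples, and Section 6 concludes.

## 2. Formulation of the lateral control problem

This section recalls the platoon of LDZ and writes both strategies in a common form.

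### 2.1. Tracking error dynamics model

Consider $N\ge2$ identical vehicles with speed $v_x$, mass $m$, yaw inertia $I_z$, axle distances $a,b$, and cornering stiffnesses $C_f,C_r$, all positive. Put

$$
\mu=mv_x^2,\quad J=I_zv_x^2,\quad c_0=C_f+C_r,\quad c_1=aC_f-bC_r,\quad c_2=a^2C_f+b^2C_r .
$$

Signals are functions of the arc length $l\ge0$ along the desired path, and $s$ is the corresponding Laplace variable. Vehicle $i$ has steering angle $u_i$ and error vector $\mathbf e_i=(e_{lat,i},\tilde\theta_i)^\top$, consisting of its lateral and heading errors relative to that path. With path curvature $\kappa$ and zero initial states, the bicycle model (Rajamani, 2011) reads

$$
\hat{\mathbf M}(s)\,\mathbf e_i=\mathbf Bu_i-\mathbf F\kappa, \tag{1}
$$

$$
\hat{\mathbf M}(s)=\begin{bmatrix}\mu s^2+c_0s& c_1s-c_0\\ c_1s& Js^2+c_2s-c_1\end{bmatrix},\qquad
\mathbf B=C_f\begin{bmatrix}1\\ a\end{bmatrix},\qquad
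\mathbf F=\begin{bmatrix}\mu+c_1\\ c_2\end{bmatrix}.
$$

The output $\mathbf y_i=\mathbf C_{out}\mathbf e_i$ is either the error vector ($\mathbf C_{out}=\mathbf I_2$) or the lateral error ($\mathbf C_{out}=[1\ \ 0]$).

### 2.2. Onboard sensing and V2V modes

Both strategies use a feedforward gain $k_{ff}$ and the feedback

$$
\mathbf K(s)=[\,k_e+v_xk_{\dot e}s\quad k_\theta+v_xk_{\dot\theta}s\,].
$$

The feedback is *stabilizing* if the determinant of $\mathbf A(s):=\hat{\mathbf M}(s)+\mathbf B\mathbf K(s)$ is Hurwitz. In both modes the leader applies $u_1=-\mathbf K\mathbf e_1+k_{ff}\kappa$.

Under FF, each follower tracks the recorded path of its predecessor:

$$
u_i=-\mathbf K(\mathbf e_i-\mathbf e_{i-1})+k_{ff}(\kappa+s\tilde\theta_{i-1}). \tag{2}
$$

Under LFP, each follower tracks the desired path and updates a learned term:

$$
u_i=-\mathbf K\mathbf e_i+u_{l,i},\qquad u_{l,i}=u_{l,i-1}+K_L(s)\,\mathbf y_{i-1},\qquad u_{l,1}=k_{ff}\kappa . \tag{3}
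$$

Here $K_L(s)=K_{LP}+sK_{LD}$ is a scalar or a row vector, according to the output.

### 2.3. Error propagation

The leader satisfies $\mathbf A\mathbf e_1=(k_{ff}\mathbf B-\mathbf F)\kappa$. Let $\mathbf g=(g_1,g_2)^\top=\mathbf A^{-1}\mathbf B$. Subtracting the leader's equation under FF, or the predecessor's under LFP, gives for $i\ge2$

$$
\begin{aligned}
\text{FF:}\quad&\mathbf e_i=\mathbf e_1+\mathbf g\mathbf Q\,\mathbf e_{i-1},&&\mathbf Q=\mathbf K+[0\ \ k_{ff}s],\\
\text{LFP:}\quad&\mathbf e_i=\mathbf e_{i-1}+\mathbf g\mathbf Q\,\mathbf e_{i-1},&&\mathbf Q=K_L\mathbf C_{out}.
\end{aligned} \tag{4}
$$

In both modes, therefore, $\mathbf e_2=\mathbf H\mathbf e_1$ with $\mathbf H=\mathbf I_2+\mathbf g\mathbf Q$.

For stabilizing feedback, we need only the behavior of $\mathbf g$ at zero and at infinity:

$$
\mathbf g(0)=\begin{bmatrix}1/k_e\\0\end{bmatrix}\ \text{ with } k_e>0,\qquad\quad
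\lim_{s\to\infty}s^2\mathbf g(s)=C_f\begin{bmatrix}1/\mu\\ a/J\end{bmatrix}. \tag{5}
$$

Indeed, the first column of $\mathbf A(0)$ is $k_e\mathbf B$, which gives $\mathbf g(0)$. The constant term $\det\mathbf A(0)=k_eC_fC_r(a+b)$ is positive, because $\det\mathbf A$ is Hurwitz with leading coefficient $\mu J>0$. The limit follows from $\mathbf A(s)/s^2\to\operatorname{diag}(\mu,J)$. Since $\mathbf Q$ has degree at most one, $\mathbf g\mathbf Q$ is stable and strictly proper.

## 3. Lateral string stability

This section fixes the definition and proves the one analytic lemma that we use. We write $\|\cdot\|$ for the norm of $\mathcal L_2[0,\infty)$ and $|\cdot|$ for the Euclidean norm.

### 3.1. Definition

**Definition 1.** The platoon (4) is *$\mathcal L_2$ lateral string stable* with respect to $\mathbf y_i$ if, for every $\mathbf e_1\in\mathcal L_2$, there is a $\gamma\in[0,1)$ such that

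$$
\|\mathbf y_i\|\le\gamma\|\mathbf y_{i-1}\|,\qquad i=2,\dots,N .
$$

It is *uniformly* stable if one $\gamma$ works for all $\mathbf e_1$.

**Remark 1.** Since $N$ is finite, the first notion says that $\|\mathbf y_i\|<\|\mathbf y_{i-1}\|$ unless both sides vanish. This strict inequality is the definition in Li et al. (2026b). The uniform notion is the one characterized by the $\mathcal H_\infty$ criterion in Theorem 1 of LDZ. We prove the impossibility results for the weaker notion, so they hold for both. As in that criterion, the incoming error is an arbitrary $\mathcal L_2$ signal. Errors generated by curvature alone are treated in Subsection 4.3.

### 3.2. A frequency-domain condition

The following fact is standard. For $\mathbf S=\mathbf I$ it says that the induced $\mathcal L_2$ gain is the $\mathcal H_\infty$ norm (see Desoer and Vidyasagar, 2009), which is the content of the criterion just mentioned.

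**Lemma 1.** *Let $\mathbf P$ and $\mathbf S$ be stable, proper, real rational matrices with $n$ columns, and let $\gamma\ge0$. Then $\|\mathbf P\mathbf x\|\le\gamma\|\mathbf S\mathbf x\|$ for all $\mathbf x\in\mathcal L_2$ if and only if $|\mathbf P(j\omega)\xi|\le\gamma|\mathbf S(j\omega)\xi|$ for all $\omega\in\mathbb R$ and $\xi\in\mathbb C^n$.*

*Proof.* Sufficiency is Plancherel's theorem. Conversely, the norm inequality extends to complex signals, since the squared norms of real and imaginary parts add. For $\mathbf x_\varepsilon(l)=\sqrt{2\varepsilon}\,e^{(j\omega-\varepsilon)l}\xi$, Plancherel's theorem and dominated convergence give

$$
\|\mathbf P\mathbf x_\varepsilon\|^2=\frac1\pi\int_{\mathbb R}\frac{|\mathbf P(j\omega+j\varepsilon t)\xi|^2}{1+t^2}\,dt\ \longrightarrow\ |\mathbf P(j\omega)\xi|^2\qquad(\varepsilon\downarrow0).
$$

The same limit holds for $\mathbf S$. ∎

## 4. $\mathcal L_2$ lateral string stability analysis

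Table 1 displays the classification of LDZ, and Theorem 2 states it precisely.

**Table 1.** Whether stability in the first sense of Definition 1 is achievable.

| Control strategy | $\mathbf y_i=\mathbf e_i$ | $\mathbf y_i=e_{lat,i}$ |
|:-:|:-:|:-:|
| FF | ✗ | ✗ |
| LFP | ✗ | ✓ |

**Theorem 2.** *Fix any $N\ge2$, any positive vehicle parameters and speed, and any $k_{ff}$. For the platoon (4) with stabilizing feedback, the following hold.*

*(a) FF is not $\mathcal L_2$ lateral string stable with respect to either output, whatever the gains.*

*(b) LFP is not $\mathcal L_2$ lateral string stable with respect to $\mathbf e_i$, whatever the gains.*

*(c) There are stabilizing feedback gains and learning gains for which LFP is $\mathcal L_2$ lateral string stable with respect to $e_{lat,i}$. Every such choice has $K_{LD}\ne0$.*

*(d) None of the four cases is uniformly stable, whatever the gains.*

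We begin with a strengthening of the general obstruction in Theorem 3 of LDZ. Their conclusion is that the norm of the propagation map is at least one. In fact, some signal passes through unchanged.

**Lemma 3.** *Let $\mathbf R$ be a causal, stable $2\times2$ transfer matrix with $\det\mathbf R\equiv0$. Then $(\mathbf I_2+\mathbf R)\mathbf x=\mathbf x$ for some nonzero $\mathbf x\in\mathcal L_2$.*

*Proof.* If $\mathbf R\equiv0$, any nonzero $\mathbf x$ will do. Otherwise, let $\mathbf r$ be a nonzero column of $\operatorname{adj}\mathbf R$, and let $\mathbf x$ be the response of the stable system $\mathbf r$ to $e^{-l}$. Its transform $\mathbf r(s)/(s+1)$ is nonzero, and $\mathbf R\mathbf x=0$ because $\mathbf R\operatorname{adj}\mathbf R=(\det\mathbf R)\mathbf I_2=0$. ∎

### 4.1. Feedback–feedforward strategy: proof of (a)

Under FF, the first entry of $\mathbf Q(0)$ is $k_e$. By (5),

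$$
\mathbf H(0)\begin{bmatrix}1\\0\end{bmatrix}=\begin{bmatrix}1\\0\end{bmatrix}+k_e\,\mathbf g(0)=2\begin{bmatrix}1\\0\end{bmatrix}.
$$

Apply Lemma 1 at $\omega=0$ with $\mathbf P=\mathbf C_{out}\mathbf H$ and $\mathbf S=\mathbf C_{out}$. For either output and every $\gamma\in[1,2)$, it yields an $\mathbf e_1$ with $\|\mathbf y_2\|>\gamma\|\mathbf y_1\|$. ∎

### 4.2. Learn-from-predecessor strategy

#### 4.2.1. The output $\mathbf e_i$: proof of (b)

The matrix $\mathbf g\mathbf Q$ is a column times a row, so its determinant vanishes. By Lemma 3, some $\mathbf e_1\neq0$ gives $\mathbf e_2=\mathbf e_1$. ∎

#### 4.2.2. The output $e_{lat,i}$: necessity in (c), and proof of (d)

For this output, the first row of (4) is

$$
e_{lat,i}=h(s)\,e_{lat,i-1},\qquad h=1+g_1K_L . \tag{6}
$$

Suppose $K_{LD}=0$. By (5),

$$
h(0)=1+\frac{K_{LP}}{k_e},\qquad \lim_{\omega\to\infty}\omega^2\bigl(h(j\omega)-1\bigr)=-\frac{C_fK_{LP}}{\mu}.
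$$

Thus $\operatorname{Re}h(j\omega)>1$ at $\omega=0$ if $K_{LP}>0$, and at large $\omega$ if $K_{LP}<0$. In either case Lemma 1 gives a signal that is amplified. If $K_{LP}=0$, then $h\equiv1$. Hence stability requires $K_{LD}\ne0$.

For arbitrary learning gains, $g_1K_L$ is strictly proper, so $h(j\omega)\to1$ as $\omega\to\infty$. By Lemma 1, no $\gamma<1$ works for all signals. Together with (a) and (b), this proves (d). ∎

#### 4.2.3. Controller design: existence in (c)

We choose the heading gains to remove $\tilde\theta$ from the lateral equation, and the other gains to leave a first-order map. For any $\lambda>0$, set

$$
C_f\mathbf K(s)=[\,\mu\lambda^2+(2\mu\lambda-c_0)s\quad\ c_0-c_1s\,],\qquad C_fK_L(s)=-\mu\lambda(s+\lambda). \tag{7}
$$

Then $\mathbf A$ is triangular:

$$
\mathbf A(s)=\begin{bmatrix}\mu(s+\lambda)^2&0\\ *&Js^2+(a+b)C_r(bs+1)\end{bmatrix}.
$$

Both diagonal entries are quadratics with positive coefficients, so the feedback is stabilizing. Moreover $g_1=C_f/(\mu(s+\lambda)^2)$, and (6) becomes

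$$
h(s)=1-\frac{\lambda}{s+\lambda}=\frac{s}{s+\lambda}.
$$

Since $|h(j\omega)|<1$ for every real $\omega$, Plancherel's theorem gives $\|e_{lat,i}\|<\|e_{lat,i-1}\|$ unless both signals vanish. This completes the proof of Theorem 2. ∎

**Remark 2.** LDZ write $h=n/d$, check that $|d(j\omega)|^2-|n(j\omega)|^2>0$ for all $\omega$, and conclude that $\|h\|_{\mathcal H_\infty}<1$. That conclusion fails because $h(\infty)=1$: any design passing the test has $\|h\|_{\mathcal H_\infty}=1$. The positive entry of Table 1 is therefore false in the uniform sense. Their test does certify stability in the first sense of Definition 1, by the last step of the proof above.

### 4.3. Errors generated by the desired path

Theorem 2 does not depend on this subsection. Its purpose is to show that the failure of uniform stability does not come from allowing an arbitrary leader error.

**Proposition 4.** *Let the feedback be stabilizing, and restrict $\mathbf e_1$ to the errors produced by curvatures $\kappa\in\mathcal L_2$. Suppose that $\mathbf y_1\ne0$ for at least one such curvature. Then none of the four cases is uniformly stable, except possibly FF with the lateral output when both $N=2$ and $C_fk_{ff}=\mu+c_1$.*

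*Proof.* See Appendix A. ∎

Subsection 5.2 shows that the exception can occur.

**Remark 3.** The circular-arc example of LDZ is also covered by our calculation. Under FF, (5) gives

$$
\mathbf H(0)=\begin{bmatrix}2&k_\theta/k_e\\0&1\end{bmatrix}.
$$

LDZ compute this matrix in their appendix and use its off-diagonal entry, whereas Subsection 4.1 uses its first column. Suppose that $k_\theta\ne0$ and that the leader's steady error per unit curvature is $(0,\vartheta)^\top$ with $\vartheta\ne0$. The follower's steady lateral error per unit curvature is then $k_\theta\vartheta/k_e\ne0$. By Lemma 1, for every $\gamma$ some $\kappa\in\mathcal L_2$ gives $\|e_{lat,2}\|>\gamma\|e_{lat,1}\|$.

## 5. Numerical examples

Both examples are direct calculations from the formulas above.

### 5.1. Learn-from-predecessor gains

The Lincoln MKZ used by LDZ has $m=1896$, $C_f=400000$, $C_r=381900$, $a=1.2682$ and $b=1.5818$ in SI units. At $v_x=10$ m/s and $\lambda=0.35\ \mathrm m^{-1}$, formula (7) gives the gains in Table 2.

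**Table 2.** Gains from (7), rounded.

| $k_e$ | $k_\theta$ | $k_{\dot e}$ | $k_{\dot\theta}$ | $K_{LP}$ | $K_{LD}$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 0.058 | 1.955 | −0.162 | 0.024 | −0.058 | −0.166 |

These gains lie in the ranges $K_{LD}<0$ and $-2k_e<K_{LP}<0$ recommended by LDZ. The design uses the exact vehicle parameters, and we make no claim about its robustness.

### 5.2. The exceptional feedback–feedforward case

Take $N=2$, $m=v_x=a=b=C_f=C_r=k_{ff}=1$, $I_z=\tfrac12$, and $\mathbf K=[\,2s+4\quad 2s+6\,]$. With $d=s^2+8s+4$, we have $\det\mathbf A=(s+2)^2d/2$, which is Hurwitz. Also

$$
\mathbf e_1=\frac1d\begin{bmatrix}4/(s+2)\\-2\end{bmatrix}\kappa,\qquad g_1=\frac1d,\qquad \mathbf Q=(s+2)[\,2\ \ 3\,].
$$

Hence $e_{lat,2}=T(s)\,e_{lat,1}$ on every path, where

$$
T(s)=\frac{4+8s-s^2}{2(s^2+8s+4)},\qquad |T(j\omega)|^2=\frac{\omega^4+72\omega^2+16}{4(\omega^4+56\omega^2+16)}\le\frac13 .
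$$

The exception in Proposition 4 therefore cannot be removed.

## 6. Conclusion

For identical linear vehicles at constant speed, the classification of LDZ follows from the identity $\mathbf H=\mathbf I_2+\mathbf g\mathbf Q$. Its rank-one term leaves some error vector unchanged. Its value at zero frequency doubles a lateral offset under FF. Under LFP, a triangular closed loop reduces the lateral propagation map to $s/(s+\lambda)$, which shrinks every nonzero signal. The same identity gives $\mathbf H(\infty)=\mathbf I_2$, so within this controller class the attenuation cannot be uniform over all leader errors.

## Appendix A. Proof of Proposition 4

Write $\mathbf e_i=\mathbf p_i(s)\kappa$ and $\mathbf f=(f_1,f_2)^\top=k_{ff}\mathbf B-\mathbf F$. Then $\mathbf p_1=\mathbf A^{-1}\mathbf f$, and $\mathbf C_{out}\mathbf p_1\not\equiv0$ by hypothesis. Since $\mathbf g\mathbf Q=O(s^{-1})$ as $s\to\infty$, induction in (4) gives, for every $i$,

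$$
\mathbf p_i=s^{-2}\begin{bmatrix}f_1/\mu\\ f_2/J\end{bmatrix}+O(s^{-3}). \tag{8}
$$

By Lemma 1, it suffices to find an $i\in\{2,\dots,N\}$ such that

$$
\frac{|\mathbf C_{out}\mathbf p_i(j\omega)|}{|\mathbf C_{out}\mathbf p_{i-1}(j\omega)|}\longrightarrow1\qquad(\omega\to\infty).
$$

The index $i=2$ works for the vector output because $\mathbf H(\infty)=\mathbf I_2$. It works for LFP with the lateral output because $h(\infty)=1$. By (8), it also works for FF with the lateral output if $f_1\ne0$.

It remains to treat FF with the lateral output when $N\ge3$ and $f_1=0$, that is, $C_fk_{ff}=\mu+c_1$. Here $f_2\neq0$, since $\mathbf p_1\not\equiv0$. For $i\ge2$, equations (2) and (8) show that the transfer function from $\kappa$ to $u_i$ is

$$
k_{ff}+\frac{k_{ff}f_2}{Js}+O(s^{-2}).
$$

Let $p_{lat,i}$ be the first component of $\mathbf p_i$. The first row of (1), together with (8), now gives

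$$
\mu s^2p_{lat,i}=\frac{(C_fk_{ff}-c_1)f_2}{Js}+O(s^{-2})=\frac{\mu f_2}{Js}+O(s^{-2}).
$$

Thus $s^3p_{lat,2}$ and $s^3p_{lat,3}$ have the same nonzero limit $f_2/J$, and $i=3$ works. ∎
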